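# Tight Bounds for Fully Distributed Single-Object Transaction Scheduling in Grids of Dimension Three and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual-flow model, a shared object moves at cost $\alpha$ per unit distance, transactions move at cost $\beta<\alpha$, and each transaction must meet the object. We ask how much communication is unavoidably lost when each node knows only its own transactions. We consider one object and one batch of transactions in a synchronous network, and charge every control message $\beta$ per unit distance, whatever its length. For the $n$-node grid of any fixed dimension $d\ge3$, we show that the best competitive ratio of a protocol with shared randomness is
$$\Theta\!\left(\Big(1+\frac{\beta}{\alpha}\log n\Big)^{\frac{d-2}{d-1}}\right)$$
for all $\alpha>\beta>0$. The ratio is always sublogarithmic. In three dimensions it is $\Theta(\sqrt{\log n})$ when $\alpha/\beta$ is constant. For networks of constant doubling dimension and diameter $D$, we give a protocol with ratio $O(1+\frac{\beta}{\alpha}\log D)$. Thus $\alpha/\beta=\Omega(\log D)$ suffices for a constant ratio in doubling networks, and it is already necessary in three-dimensional grids.

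## 1 Introduction

Transactions that share an object must access it one at a time. In the *dual-flow* model of Busch et al. [6], both the object and the transactions may travel, and they may meet at any node. Adhikari, Busch and Poudel [1] study the communication cost of this model in networks of constant doubling dimension. For one object they give approximation ratios $O(\log n\cdot\log D)$ and $O(\log D)$, depending on how the object's tour is computed. They obtain the same ratios with a *fully distributed* scheduler, whose nodes start without global knowledge of the transactions and exchange messages to compensate.

With global knowledge, however, a constant ratio follows from rent-or-buy network design [7, 11]. This raises a question about the fully distributed setting: **how much of the logarithm is the unavoidable cost of finding out where the transactions are?** The answer should depend on $\gamma=\alpha/\beta$, since a heavier object justifies more messages. We determine it on grids of dimension at least three, which are standard examples of doubling networks.

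| Source | Network | Ratio for one object, fully distributed |
|---|---|---|
| Adhikari et al. [1] | constant doubling dimension | $O(\log n\cdot\log D)$ or $O(\log D)$ |
| **This paper** | grid of fixed dimension $d\ge3$ | $\Theta\big((1+\gamma^{-1}\log n)^{(d-2)/(d-1)}\big)$ |
| **This paper** | constant doubling dimension | $O(1+\gamma^{-1}\log D)$ |

*Table 1. Our bounds are for randomized protocols in the model of Section 3.*

**Contributions.**

- On grids of fixed dimension $d\ge 3$, we give a protocol with the ratio in Table 1, counting all control messages (Theorem 8).
- We prove a matching lower bound for every synchronous protocol. It allows shared randomness, unlimited time and arbitrarily long messages (Theorem 12).
- We give a simpler protocol for all networks of constant doubling dimension (Theorem 9). With the lower bound, it places the threshold for a constant ratio at $\gamma=\Theta(\log D)$ (Corollary 13).

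As in [1], the objective is communication. Our grid protocol takes a polynomial number of rounds, and we do not optimize its running time.

**Techniques.** The exponent comes from a trade-off between advertising and searching. Suppose that whenever the object's route leaves a cube of side $r$, it posts a note at the nearest of a set of points spaced $r/\mu$ apart. Over all scales, this costs about $(\log n)/\mu$ messages per unit of route. A transaction at distance $r$ then finds the route by inspecting the surface of a cube, at cost about $\mu^{d-2}r$. Balancing $(\log n)/(\gamma\mu)$ against $\mu^{d-2}$ gives the ratio.

The main difficulty is that initially nobody knows the route. A sample of the transactions must first discover one another within the same budget. We wake them in the order of their height in a random direction, and each searches for a higher one. Inspecting a whole surface for each search would be too expensive. We show that many searches occur where the sample is almost horizontal. There a thin slice of the surface suffices, and such places are rare enough to be advertised more generously.

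For the lower bound, we scatter transactions around a random line at all distance scales. Until a transaction makes contact with another, its search is independent of the line. Searches of limited length rarely come close to the line, while meeting them farther out requires separate messages at each scale.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the protocols, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

The closest work is [1]. Dual-flow scheduling on trees was studied in [6]. The centralized single-object problem is a tour version of connected facility location, which has a constant-factor approximation [7]. Our sampling step is the sample-and-augment method of Gupta, Kumar, Pál and Roughgarden [11].

When only the object moves, the problem is one-shot distributed queuing [14]. Herlihy and Sun [13] achieve ratio $O(\log D)$ in doubling metrics, and Ghodselahi and Kuhn [10] achieve $O(\log n)$ in general graphs. Those protocols also serve requests that arrive over time, which ours does not. In sensor networks, Gao et al. [9] let mutually unaware nodes form an aggregation tree within a logarithmic factor of optimal, and Jia et al. [15] obtain such a factor with a fixed tree.

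Lower bounds of order $\log n/\log\log n$ are known for online Euclidean Steiner trees [2] and for tracking mobile users in certain networks [3]. They rely on an adversarial order of requests. In a synchronous batch the protocol chooses the order, and our upper bound falls below them. We know of no earlier sublogarithmic bound for our problem in dimension $d\ge3$, and no superconstant lower bound there against all protocols.

Several ingredients are borrowed:

- Randomly shifted cubes with portals come from Arora [4].
- The trade-off between reading and writing a directory appears in Awerbuch and Peleg [5].
- Time slots are used to save messages by Frederickson and Lynch [8].
- Linking each node to a nearby node of higher rank is the scheme of Khan, Pandurangan and Kumar [18].
- Our analysis uses the traveling salesman theorem of Jones [16] and Okikiolu [19].
- Points near a line at many scales appear in the lower bounds of [2, 12].

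Kantor and Kutten [17] obtain a $\sqrt{\log n}$ ratio for planar Steiner arborescences revealed in sweep order, by a balance resembling ours for $d=3$. Their algorithm is centralized and pays nothing to search.

## 3 Technical Preliminaries and Model

Except in Section 4.3, $G$ is the grid $\{1,\dots,N\}^d$ with unit edges, where $d\ge3$ is fixed and $n=N^d>1$. Let $L=\log_2n$. We write $\operatorname{dist}$ for distance in $G$ and $|x-y|$ for Euclidean distance. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$.

The object starts at a *home* node $v$, and each node holds zero or more transactions. We normalize $\beta=1$ and $\alpha=\gamma>1$. The optimal cost with global knowledge is
$$C^*=\min_q\Big(\gamma|q|+\sum_t\operatorname{dist}(t,q)\Big),$$
where $q$ ranges over walks from $v$ and $t$ ranges over the transactions.

In a *protocol*, all nodes know $G$, $v$ and $\gamma$, and they share a clock and a source of randomness. Each node knows its own transactions and nothing about the others. In each round a node may send control messages, transactions or the object to its neighbors. Each such transfer is a *hop*. A hop of the object costs $\gamma$, and any other hop costs $1$. Local computation and storage are free. Every transaction must eventually meet the object. A protocol has *competitive ratio* $\rho$ if its expected cost is at most $\rho C^*$ on every instance.

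Message length is unrestricted. This does not affect the attainable ratio: our protocols use finitely many possible messages, so each can be encoded by the timing of one pulse, at an exponential cost in time.

### 3.1 Agents and Cubes

An *agent* is a control message that is forwarded from node to node, reading and writing notes. We let agents walk in $\mathbb R^d$. A note at a point $x$ is stored at the nearest grid node $\pi(x)$, with ties broken in a fixed way.

A walk of Euclidean length $y$ can be simulated with $O(1+y)$ hops. Indeed, a piece of length at most $1$ that starts at $x$ involves only the $O(1)$ nodes near $\pi(x)$. The agent reads those nodes, computes the piece, and writes back the changes.

The nodes share a random coordinate frame. It is a uniformly random rotation, followed by an independent uniform shift in $[0,R_0)^d$, where $R_0$ is the least power of two that is at least the diameter of $G$. For each power of two $s\le R_0$, possibly less than $1$, the frame divides space into half-open *$s$-cubes* of side $s$. The bounding hyperplanes are *$s$-walls*. Notes for a cube are kept at its center.

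Let $u$ be the last axis of the frame, and call $h(x)=\langle u,x\rangle$ the *height* of $x$. Almost surely, the nodes have distinct heights and lie on no wall. For each fixed unit vector $e$,
$$\Pr[\,|\langle u,e\rangle|\le y\,]\lesssim y. \tag{1}$$
Let $B(x,r)$ be the closed block of $5^d$ $r$-cubes whose central cube contains $x$. Every point of its boundary is at distance between $2r$ and $3\sqrt d\,r$ from $x$.

### 3.2 Two Known Tools

Sample each transaction independently with probability $1/\gamma$. Let $S$ consist of $v$ and the nodes that hold a sampled transaction. Let $\operatorname{mst}(S)$ be the length of a minimum spanning tree of $S$ under $\operatorname{dist}$.

**Lemma 1** (after [11])**.** *$\mathbb E\operatorname{mst}(S)\le2C^*/\gamma$ and $\mathbb E\sum_t\operatorname{dist}(t,S)\le2C^*$.*

*Proof.* Joining the sampled transactions to an optimal walk gives a connected subgraph of expected length at most $C^*/\gamma$. This gives the first bound.

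Let $\Delta_t$ be the distance from $t$ to the nearest of $v$ and the sampled transactions other than $t$. Root a minimum spanning tree of the sampled transactions and $v$ at $v$. The edge above $t$ has length at least $\Delta_t$, so $\sum_{t\text{ sampled}}\Delta_t\le\operatorname{mst}(S)$. Since $\Delta_t$ is independent of whether $t$ is sampled, $\sum_t\mathbb E\Delta_t\le\gamma\,\mathbb E\operatorname{mst}(S)$. Finally, $\operatorname{dist}(t,S)\le\Delta_t$. ∎

**Theorem 2** (Jones [16], Okikiolu [19])**.** *Let $\Gamma\subset\mathbb R^d$ be a curve of finite length. For a dyadic cube $Q$ of side $r(Q)$, let $3Q$ be the concentric cube of side $3r(Q)$. Let $\omega_\Gamma(Q)r(Q)$ be the least radius of a tube around a line that contains $\Gamma\cap3Q$. Then, summing over all dyadic cubes,*
$$\sum_Q\omega_\Gamma(Q)^2r(Q)\lesssim\operatorname{length}(\Gamma).$$

## 4 Fully Distributed Scheduling

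### 4.1 Gathering the Sample

Let $Z$ be a nonempty set of nodes other than $v$, called *sources*. Each node knows only whether it is a source, and the goal is for $v$ to learn $Z$. Let $\ell$ be the length of a Euclidean minimum spanning tree of $S=Z\cup\{v\}$. Note that $\ell\ge|Z|$.

Let $\kappa=7d$. Let $J\ge1$ be the least integer for which $m=4^J$ satisfies $m^{d-1}\ge L$. Thus $m^{d-1}=\Theta(L)$. Throughout, $r\ge1$ is a power of two. Define
$$s(r,j)=\frac{2^jr}{m}\quad(0\le j\le J),\qquad w_j=\frac{m^{d-2}}{4^j}\quad(0\le j<J),\qquad w_J=m^{(d-3)/2}.$$

Each source will choose a parent, which is either $v$ or a higher source. The segment from a source to its parent is its *link*. Sources leave two kinds of signed notes: *beacons* announce long links, and *$r$-flags* announce that a link crosses an $r$-wall.

A source $p$ searches by running *probes*. Probe $(r,j)$ has *price* $w_jr$. Let $F_0=\partial B(p,r)$, and for $j\ge1$ let
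$$F_j=\{z\in\partial B(p,r):|h(z)-h(p)|\le4^{-j}r\}.$$
The probe looks for beacons in all $r$-cubes within distance $\kappa r$ of $p$. It also looks for $r$-flags in all $s(r,j)$-cubes that meet $F_j$. It then returns to $p$.

The *grade* $g(p,r)$ measures how horizontal the chain of ancestors of $p$ is at scale $r$. It is the largest $j\in\{1,\dots,J\}$ for which some ancestor $y$ of $p$ satisfies
$$r\le|p-y|\le2r\quad\text{and}\quad|h(y)-h(p)|\le4^{-j}r.$$
If there is no such $j$, the grade is $0$.

> **Algorithm 1: Gather**
>
> The nodes receive disjoint time slots in decreasing order of height. In its slot, a source $p$ sends an agent to do the following.
>
> 1. **Search.** Run the probes of price at most $|p-v|$, in increasing order of price. At the first note found, stop and make its author the parent. If none is found, make $v$ the parent.
> 2. **Link.** Fetch the parent's list of ancestors. Let $a$ be the length of the link. For each $r<a$, leave a beacon in the $r$-cube containing $p$.
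> 3. **Advertise.** For each $r$ with $a\le r\le|p-v|$ and each point $z$ where the link crosses an $r$-wall, *climb* from $z$. That is, visit the cubes containing $z$ of sides $1/m,2/m,4/m,\dots,s(r,g(p,r))$, leaving an $r$-flag in each. Give up on $r$ at the first cube that already has an $r$-flag. All values of $r$ with the same $z$ share one walk.
>
> Finally, in increasing order of height, each source sends its parent the list of sources in its subtree.

Slots of polynomial length suffice. Every note that $p$ finds was written by a higher source. Hence the links form a tree rooted at $v$, and $v$ learns $Z$.

**Analysis.** Let $P(p)$ be the price of the successful probe of $p$, or $|p-v|$ if no probe succeeds.

**Lemma 3.** *The link of $p$ has length $O(P(p))$. Steps 1 and 2 and the final report of $p$ cost $O(P(p))$.*

*Proof.* Consider probe $(r,j)$, and put $s=s(r,j)$. For $j\ge1$, the set $F_j$ misses the top and bottom faces of $B(p,r)$. So for every $j$, the cubes inspected on each face form a rectangular array of $O\big((r/s)^{d-2}(1+4^{-j}r/s)\big)$ cubes. The probe therefore costs $O(c_jr)$, where
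$$c_j=(m/2^j)^{d-3}+4^{-j}(m/2^j)^{d-2}\ge1.$$
For $j<J$ we have $c_j/w_j\le4^j/m+2^{-j}$, and $c_J/w_J\le2$. Thus all probes of price at most $P$ together cost $O\big(P\sum_jc_j/w_j\big)=O(P)$.

The author of a note seen by probe $(r,j)$ is within $O(r)$ of $p$, and $r\le w_jr$. This bounds the length of the link. Step 2 and the report cost a constant times that length. ∎

Let $\delta_p$ be the Euclidean distance from $p$ to the nearest higher source. Let $r_p$ be the least power of two with $r_p\ge\delta_p$. Both are infinite for the highest source. Call $p$ *regular* if $|p-v|>2\kappa r_p$.

Non-regular sources with $|p-v|\in[R,2R)$ are pairwise at distance at least $R/(4\kappa)$, so there are $O(1)$ of them. Summing over powers of two $R\le\ell$ gives
$$\sum_{p\text{ not regular}}P(p)\le\sum_{p\text{ not regular}}|p-v|\lesssim\ell. \tag{2}$$

For regular $p$, let $H(p)$ be the largest height difference between two sources within distance $\kappa r_p$ of $p$.

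**Lemma 4.** *Every regular source satisfies $P(p)\le4m^{d-2}H(p)+m^{(d-3)/2}r_p$.*

*Proof.* Put $r=r_p$. Let $j$ be the largest index in $\{1,\dots,J\}$ with $H(p)\le4^{-j}r$, or $0$ if there is none. If $j<J$, then $H(p)>4^{-j-1}r$, so $w_jr\le4m^{d-2}H(p)$. If $j=J$, then $w_jr=m^{(d-3)/2}r$. It thus suffices to show $P(p)\le w_jr$. This is immediate if $w_jr>|p-v|$. Otherwise we show that probe $(r,j)$ succeeds if it is reached.

Suppose the probe sees no beacon. Then every higher source within $\kappa r$ of $p$ has a link of length at most $r$. Also, by regularity, every point within $\kappa r$ of $p$ is farther than $r$ from $v$.

The nearest higher source lies inside $B(p,r)$, and its chain of ancestors ends at $v$, outside $B(p,r)$. So some link that starts inside the block crosses its boundary, at a point $z$. Both ends of this link are sources within $\kappa r$ of $p$. Hence $|h(z)-h(p)|\le H(p)$, and $z\in F_j$. The owner of this link climbed from $z$ for the value $r$.

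Let $X$ be the $s(r,j)$-cube containing $z$. Consider the first climb for $r$ that started in $X$, and let $x$ be its source. Then $x$ is higher than $p$, and $|x-p|\le(4\sqrt d+1)r$. Follow the ancestors of $x$ to the first one, $y$, with $|x-y|\ge r$. All links on the way have length at most $r$. Therefore $|x-y|\le2r$ and $|y-p|\le(4\sqrt d+3)r\le\kappa r$.

It follows that $|h(x)-h(y)|\le H(p)$, so $g(x,r)\ge j$. Before this climb, no cube contained in $X$ had an $r$-flag. The climb therefore reached $X$ and flagged it, and the probe sees the flag. ∎

To sum these bounds we use Theorem 2. Fix a closed polygon $\Gamma$ of length at most $2\ell$ whose vertices are the points of $S$, each used once. Let $\mathcal Q$ be the family of dyadic cubes of the *original, unrotated* coordinates that meet $Z$ and have side between $1$ and $\max_{p\in Z}|p-v|$.

For $Q\in\mathcal Q$, take a thinnest tube around a line that contains all points of $S$ within $\kappa r(Q)$ of $Q$. Let $\omega_Qr(Q)$ be its radius and $e_Q$ its unit direction. These do not depend on the random frame, and $\omega_Q=O(1)$. Let $\sigma_Q=|\langle u,e_Q\rangle|$ be the slope of the tube. We have
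$$\sum_{Q\in\mathcal Q}r(Q)\lesssim L\ell,\qquad\sum_{Q\in\mathcal Q}\omega_Q^2\,r(Q)\lesssim\ell. \tag{3}$$
The first bound holds because there are $O(L)$ sides, and $\Gamma$ meets $O(\ell/r)$ cubes of side $r\le\ell$. For the second, the $\kappa r(Q)$-neighborhood of $Q$ lies in $3Q'$, where $Q'$ is the ancestor of $Q$ that is $\lceil\log_2\kappa\rceil$ generations up. Each $Q'$ arises $O(1)$ times, so Theorem 2 applies.

**Lemma 5.** *Summing over regular sources, $\mathbb E\sum_pH(p)\lesssim\ell$ and $\mathbb E\sum_pr_p\lesssim\sqrt L\,\ell$.*

*Proof.* Assign $p$ to the cube $Q\in\mathcal Q$ of side $r_p$ that contains it. Sources with the same value $r_p=r$ are more than $r/2$ apart, so each cube receives $O(1)$ sources. The tube gives $H(p)\lesssim r_p(\sigma_Q+\omega_Q)$. We claim that
$$\mathbb E\sum_pr_p(\sigma_Q+\omega_Q)\lesssim\ell. \tag{4}$$
Write $r=r_p$ and consider three cases.

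*Case 1: $\sigma_Q\le32\omega_Q$.* By (1), this has probability $O(\omega_Q)$ for a fixed cube. The expected contribution is $O\big(\sum_Q\omega_Q^2r(Q)\big)=O(\ell)$.

*Case 2: an edge of $\Gamma$ longer than $r/4$ has an endpoint within $r/4$ of $p$.* Charge $r$ to that edge. An edge of length $a$ is charged $O(1)$ times for each power of two $r<4a$. The total is $O(\ell)$.

*Case 3: neither holds.* Walk from $p$ along $\Gamma$, in either direction, to the first vertex $y$ with $|y-p|>r/4$. It exists because $v$ is far from $p$. All vertices passed, including $y$, are within $r/2<\delta_p$ of $p$. They are therefore sources lower than $p$.

Since $p$ and $y$ lie in the tube, $y-p=\tau e_Q+\xi$ with $|\xi|\le2\omega_Qr$. As $\omega_Q<\sigma_Q/32\le1/32$, we get $|\tau|\ge r/8$ and
$$h(p)-h(y)\ge\sigma_Qr/8-2\omega_Qr\ge\sigma_Qr/16.$$
This holds in both directions. So for every level $b\in(h(p)-\sigma_Qr/16,\,h(p))$, the source $p$ is the unique highest point of a maximal arc of $\Gamma$ above level $b$. Distinct sources give distinct arcs. For almost every $b$, the number of such arcs is at most the number of times $\Gamma$ crosses level $b$. Integrating over $b$ gives $\sum_p\sigma_Qr_p/16\le\operatorname{length}(\Gamma)$ for the sources of this case. Since $\omega_Q<\sigma_Q$ here, (4) follows, and with it the first bound.

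For the second bound, sources with $\sigma_Q\ge L^{-1/2}$ contribute $O(\sqrt L\,\ell)$ by (4). By (1) and (3), the others contribute $O\big(L^{-1/2}\sum_Qr(Q)\big)=O(\sqrt L\,\ell)$ in expectation. ∎

**Lemma 6.** *The expected total cost of Step 3 is $O\big(\mathbb E\sum_pP(p)+m^{d-2}\ell\big)$.*

*Proof.* A link of length at most $r$ crosses at most $d$ of the $r$-walls, and the walls of larger scales are among them. So each source makes at most $d$ climbs.

The sides double along a climb, and it continues past a cube only after writing a new flag there. Its cost is therefore $O(a+s)$, where $a$ is the length of the link and $s$ is the side of the largest cube it flags ($s=0$ if there is none). Lemma 3 pays for the terms $a$, and also for $s$ when $s\le a$.

If $s>a$, charge $s$ to a pair $(r,X)$, where $X$ is that largest cube and the climb left an $r$-flag in it. No pair is charged twice. The climbing source is within distance $s$ of both $X$ and an $r$-wall. Call it the *witness* of the pair.

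Condition on the rotation. Suppose a set $Y\subseteq Z$ does not depend on the shift and is covered by $k$ balls of radius $s$. Each ball comes within $s$ of an $r$-wall with probability $O(s/r)$, and it is within $s$ of only $O(1)$ $s$-cubes. So for fixed $r$ and $s$,
$$\mathbb E[\text{charges with a witness in }Y]\lesssim k\,s^2/r. \tag{5}$$

*Sides $s\le r/m$.* Take $Y=Z$ and $k=O(\ell/s)$, which is possible since $s\le r\le\ell$. Summing (5) over $s$ gives $O(\ell/m)$ for each $r$. The total is $O(L\ell/m)$.

*Sides $s=s(r,j)$ with $j\ge1$.* The witness $p$ has $g(p,r)\ge j$. Let $Q\in\mathcal Q$ be the cube of side $r$ containing $p$. Its tube contains two points at distance at least $r$ whose heights differ by at most $4^{-j}r$. Decomposing their difference as in Lemma 5 gives
$$\sigma_Q\le4(4^{-j}+\omega_Q),$$
which is trivial if $\omega_Q>1/4$. This event depends only on the rotation and has probability $O(4^{-j}+\omega_Q)$.

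The tube also shows that $Z\cap Q$ is covered by $O\big((r/s)(1+\omega_Qr/s)^{d-1}\big)$ balls of radius $s$. By (5), the expected charge for $Q$ and $j$ is at most a constant times
$$s\,(4^{-j}+\omega_Q)+\omega_Q^{d-1}\,r\,(r/s)^{d-2}.$$
Summing over $1\le j\le J$ gives at most a constant times
$$r\Big(\frac1m+\frac{\omega_Q}{\sqrt m}+\omega_Q^{d-1}m^{d-2}\Big)\lesssim r\Big(\frac1m+\omega_Q^2m^{d-2}\Big),$$
where we used $d\ge3$ and $\omega_Q=O(1)$. By (3), the sum over $Q$ is $O\big((L/m+m^{d-2})\ell\big)$. Finally, $L/m\le m^{d-2}$. ∎

**Theorem 7.** *On the grid of fixed dimension $d\ge3$, Algorithm 1 informs $v$ of $Z$ at expected cost $O\big(L^{(d-2)/(d-1)}\ell\big)$.*

*Proof.* By (2) and Lemmas 4 and 5,
$$\mathbb E\sum_pP(p)\lesssim\big(m^{d-2}+m^{(d-3)/2}\sqrt L\big)\ell\lesssim m^{d-2}\ell.$$
Apply Lemmas 3 and 6, and recall that $m^{d-1}=\Theta(L)$. ∎

### 4.2 Scheduling on Grids

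Let $\mu$ be the least power of two with $\mu^{d-1}\ge1+L/\gamma$. The following phases have deadlines fixed in advance.

> **Algorithm 2: GridSchedule**
>
> **Phase 1.** Sample each transaction with probability $1/\gamma$, and run Gather on $Z=S\setminus\{v\}$. If $Z$ is empty, nothing is sent in Phases 1 and 2, and the object stays at $v$.
>
> **Phase 2.** Node $v$ computes the polygon $\Gamma$ from $S$ alone. The object's *route* is a grid walk from $v$, of length $O(\ell)$, through $\pi(x)$ for every $x\in\Gamma$. An agent follows $\Gamma$. For each $r\le R_0$ and each crossing $z$ with an $r$-wall, it leaves an *$r$-sign* naming $\pi(z)$ in the $(r/\mu)$-cube containing $z$.
>
> **Phase 3.** Each node $t\notin S$ that holds transactions sends an agent. For $r=1,2,4,\dots$, while $\kappa r<|t-v|$, the agent inspects the $(r/\mu)$-cubes that meet $\partial B(t,r)$. At the first $r$-sign, it returns and the transactions move to the named node. If no sign is found, they move to $v$. Finally, the object follows its route, and the transactions waiting on it execute in order.

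**Theorem 8.** *On the grid of fixed dimension $d\ge3$, for every $\gamma>1$, Algorithm 2 has competitive ratio $O\big((1+\gamma^{-1}\log n)^{(d-2)/(d-1)}\big)$.*

*Proof.* Condition on the sample. Phase 1 is bounded by Theorem 7.

The polygon $\Gamma$ is independent of the shift, so it has $O(\ell/r)$ crossings with $r$-walls in expectation. Each causes a detour of length $O(r/\mu)$. Phase 2 thus costs $O(\ell+L\ell/\mu)$ in expectation.

In Phase 3, let $\Delta=\operatorname{dist}(t,S)\ge1$, and consider the first $r\ge\Delta$. If the agent reaches this scale, then $B(t,r)$ contains a point of $S$ but not $v$. So $\Gamma$ crosses $\partial B(t,r)$, and a sign is found. Inspecting scale $r$ costs $O(\mu^{d-2}r)$. The agent therefore costs $O(\mu^{d-2}\Delta)$, and each transaction at $t$ moves $O(\Delta)$. The object costs $O(\gamma\ell)$.

Since $\ell\le\operatorname{mst}(S)$, Lemma 1 bounds the expected total by a constant times
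$$\Big(1+\frac{L^{(d-2)/(d-1)}}{\gamma}+\frac{L}{\gamma\mu}+\mu^{d-2}\Big)C^*.$$
Each term in parentheses is $O\big((1+L/\gamma)^{(d-2)/(d-1)}\big)$. ∎

### 4.3 Scheduling in Doubling Networks

Now let $G$ be a weighted graph with minimum distance $1$ and diameter $D\ge2$. The cost of a hop is multiplied by the weight of its edge. Assume that $G$ has constant doubling dimension, meaning that each ball is covered by $O(1)$ balls of half its radius. Constants in this subsection depend on that dimension.

For each power of two $r\le D$, fix a maximal set of nodes with pairwise distances greater than $r$, called *$r$-leaders*. Assign each node an $r$-leader within distance $r$. Sample as before, and proceed as follows.

1. The sources act in a fixed order. Source $p$ visits its $r$-leaders for $r=1,2,4,\dots$, while $r\le\operatorname{dist}(p,v)$. If it finds an $r$-note, it makes the author its parent and stops. Otherwise it leaves an $r$-note. A source that finds no note takes $v$ as its parent. Reports in the reverse order tell $v$ the sample.
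2. Let $\ell=\operatorname{mst}(S)$. For each $r\le\min(\ell,D)$, node $v$ chooses a maximal subset of $S$ with pairwise distances greater than $r$. An agent follows a tour of $S$ of length at most $2\ell$. From each chosen node it detours to that node's $r$-leader and leaves an $r$-sign naming the node.
3. Each node $t\notin S$ with transactions inspects the $r$-leaders within distance $3r$, for $r=1,2,4,\dots$, while $2r<\operatorname{dist}(t,v)$. Its transactions move to the node named by the first $r$-sign, or to $v$ if there is none. The object then follows the tour.

**Theorem 9.** *In networks of constant doubling dimension, this protocol has competitive ratio $O(1+\gamma^{-1}\log D)$. It uses only private randomness.*

*Proof.* For $r\le\ell$, the set $S$ is covered by $O(\ell/r)$ balls of radius $r$, and each ball is near $O(1)$ $r$-leaders. So there are $O(\ell/r)$ $r$-notes and $r$-signs. A source pays a constant times the largest scale at which it leaves a note, or $O(1)$ if it leaves none. Steps 1 and 2 therefore cost $O(\ell\log D)$.

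In Step 3, consider the first $r\ge\operatorname{dist}(t,S)$. If $2r<\operatorname{dist}(t,v)$, then the point of $S$ nearest to $t$ is farther than $r$ from $v$. Hence $r\le\min(\ell,D)$, and there is an $r$-sign within $3r$ of $t$. So the search and each transaction's move cost $O(\operatorname{dist}(t,S))$. The object costs at most $2\gamma\ell$. Lemma 1 completes the proof. ∎

## 5 Lower Bound

We return to the grid, with an arbitrary home $v$. Let $M=\lfloor N/30\rfloor$. Let $\mathcal R$ be the set of powers of two in $[2,\sqrt M]$, and let $K=|\mathcal R|$. Set
$$\rho=\eta\,(K/\gamma)^{(d-2)/(d-1)},$$
where $\eta>0$ is a small constant chosen at the end. Every competitive ratio is at least $1$, so we may assume $\rho\ge1$. For small $\eta$ this forces $n$ to be large. In particular, $K=\Theta(\log n)$, $\gamma\le K$, and $8\rho r\le M$ for all $r\in\mathcal R$.

Translate the coordinates so that the box $[-4M,4M]^d$ lies in the grid, at distance at least $M$ from $v$.

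**The instance.** Write points as $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Choose $a\in[-M,M]^{d-1}$ and $b\in[-1,1]^{d-1}$ uniformly and independently. Measure the offset of $z$ from the line $y=a+bx$ by
$$\lambda(z)=\|y-a-bx\|_\infty.$$
This changes by at most $1$ along a grid edge. For $r\in\mathcal R$, define
$$T_r=\{(x,y)\in\mathbb Z^d:0\le x<M,\ \lambda(x,y)\le r\}.$$
This tube lies in the box, and $Mr^{d-1}\le|T_r|\lesssim Mr^{d-1}$.

Given the line, each node independently receives at most one label. For each $r$ whose tube contains the node, it receives label $r$ with probability $p_r=\gamma/(Kr^d)$. These probabilities sum to at most $1$. Each labeled node holds one transaction. Let $I$ be the set of these nodes. The labels and the line are hidden from the protocol.

The object can travel to the line and along it in $O(M)$ hops. A transaction with label $r$ reaches this route in $O(r)$ hops. Hence
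$$\mathbb EC^*\lesssim\gamma M+\sum_{r\in\mathcal R}Mr^{d-1}p_r\,r\lesssim\gamma M. \tag{6}$$

**Analysis.** Take any protocol with a finite competitive ratio, and fix all its random choices. Almost surely, the resulting deterministic protocol sends nothing on the empty instance. So a node without transactions stays silent until it receives something.

Let $W(I)$ be the set of nodes that hold a transaction, send or receive in the run on $I$. Every such node is joined by used edges to a node of $I$, and the path of every transaction meets the path of the object. Thus, if $I\ne\emptyset$, the used edges connect $W(I)$, and $W(I)$ contains $v$. In that case $W(I)$ has diameter at least $M$. In all cases, $|W(I)|\le\operatorname{cost}(I)+1$.

For a node $t$ in the box, the *solo run* is the run on $\{t\}$. It has at least $M$ hops. Order them by round, breaking ties in a fixed way. Let $U_r(t)$ be the set of endpoints of the first $\lceil\rho r\rceil$ hops. This set is connected, contains $t$, and does not depend on the random instance.

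Call a transaction $t\in I$ with label $r$ *isolated* if $U_r(t)\cap W(I\setminus\{t\})=\emptyset$.

**Lemma 10.** *The cost of the run on $I$ is at least the sum of $\rho r$ over the isolated transactions, where $r$ is the label of each.*

*Proof.* Let $t$ be isolated, put $U=U_r(t)$, and let $\tau_t$ be the round of the last hop that defines $U$. In the solo run, all hops before round $\tau_t$ stay within $U$. In the run on $I\setminus\{t\}$, no transaction lies in $U$ and no hop touches $U$.

By induction on rounds, the following holds in the run on $I$ through round $\tau_t$. The nodes of $U$ act as in the solo run, and all other nodes act as in the run on $I\setminus\{t\}$. So the first $\lceil\rho r\rceil$ solo hops occur in the run on $I$, and we charge them to $t$. Moreover, no hop before round $\tau_t$ joins $U$ to its complement.

Suppose one of these hops were also charged to another isolated transaction $t'$. Its sender lies in $U$. That sender is joined to $t'$ by hops of earlier rounds that are charged to $t'$. Since $t'\notin U$, this is impossible. ∎

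Let $\Phi_r$ be the number of nodes $t\in T_r$ for which $U_r(t)$ meets $W=W(I)$, divided by $Mr^{d-1}$.

**Lemma 11.** *There is a constant $c\ge1$, depending only on $d$, such that whenever $0<\theta^{d-2}\le1/(4\rho)$ with $\theta>0$,*
$$\sum_{r\in\mathcal R}\mathbb E\Phi_r\le c\Big(K\rho\,\theta^{d-2}+\frac{\mathbb E|W|}{M\theta}\Big).$$

*Proof.* For integers $i\ge0$ with $2^i\le4\rho$, put $R=2^ir$ and $\theta_i=\theta\,2^{i/(2d-4)}$. Then $\theta_i\le1$. Divide $U_r(t)$ into parts $U^i$. The part $U^0$ consists of the nodes within distance $r$ of $t$. For $i\ge1$, the part $U^i$ consists of those whose distance from $t$ lies in $(R/2,R]$. Call a node $z\in U^i\cap W$ a *near contact* if $\lambda(z)\le\theta_iR$, and a *far contact* otherwise.

*Near contacts.* For fixed nodes $t,z$ at distance $\Delta$, and any $s>0$, we claim
$$\Pr[\lambda(t)\le r,\ \lambda(z)\le s]\lesssim\Big(\frac{rs}{M\max(r,\Delta)}\Big)^{d-1}. \tag{7}$$
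The randomness of $a$ alone gives the bound $(\min(r,s)/M)^{d-1}$. This proves (7) when $\Delta\le4d\max(r,s)$.

Otherwise, let $x,x'$ be the first coordinates of $t,z$. The event implies $\Delta\le d|x-x'|+(d-1)(r+s)$, so it is possible only if $|x-x'|\ge\Delta/(2d)$. The map $(a,b)\mapsto(a+bx,a+bx')$ multiplies volumes by $|x-x'|^{d-1}$, and (7) follows.

The set $U_r(t)$ is connected and has $O(\rho r)$ nodes, and $\theta_iR\le4\rho r$. So $U^i$ is covered by $O(\rho r/(\theta_iR))$ balls of radius $2\theta_iR$ with centers in $U^i$, chosen independently of the line. A near contact forces $\lambda(z)\le3\theta_iR$ at one of these centers $z$. Each center has $\max(r,\Delta)\ge R/2$.

Sum (7) over the centers, the parts, and the $O(M^d)$ possible nodes $t$. The expected number of $t\in T_r$ with a near contact is at most a constant times
$$M^d\sum_i\frac{\rho r}{\theta_iR}\Big(\frac{r\theta_i}{M}\Big)^{d-1}=Mr^{d-1}\rho\,\theta^{d-2}\sum_i2^{-i/2}.$$
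Dividing by $Mr^{d-1}$ and summing over $r$ gives the first term.

*Far contacts.* This part holds for every line and every $I\neq\emptyset$. For each integer power of two $s$, let $n_s$ count the nodes of $W$ with $s/2<\lambda\le4s$. Then $\sum_sn_s\le3|W|$.

For $s\le M$, let $Y_s$ be a maximal subset of $\{z\in W:s<\lambda(z)\le2s\}$ with pairwise distances greater than $s/2$. The balls of radius $s/4$ around its points are disjoint. Since $W$ is connected and has diameter at least $M$, each ball contains at least $s/4$ nodes of $W$. All of these are counted by $n_s$. Hence $|Y_s|\le4n_s/s$.

Suppose $t\in T_r$ has a far contact $z\in U^i$, and let $s<\lambda(z)\le2s$. Since $\theta_iR<\lambda(z)\le r+R$, we have $\theta_iR/2<s<2R\le M$. Also, $t$ is within distance $2R$ of $Y_s$. Each point of $Y_s$ is that close to only $O(Rr^{d-1})$ nodes of $T_r$.

For fixed $i$, different values of $r$ give different powers of two $R$. So far contacts contribute to $\sum_r\Phi_r$ at most a constant times
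$$\frac1M\sum_sn_s\sum_i\ \sum_{R<2s/\theta_i}\frac Rs\ \lesssim\ \frac{|W|}M\sum_i\frac1{\theta_i}\ \lesssim\ \frac{|W|}{M\theta}.$$
This is the second term. ∎

**Theorem 12.** *Fix $d\ge3$. For every $\gamma>1$ and every home node, every protocol on the $n$-node $d$-dimensional grid has competitive ratio $\Omega\big((1+\gamma^{-1}\log n)^{(d-2)/(d-1)}\big)$. This holds even if each node has at most one transaction.*

*Proof.* We show that each deterministic protocol considered above has $\mathbb E\operatorname{cost}(I)\ge\rho\gamma M/2$. Averaging over the protocol's random choices and comparing with (6) then gives ratio $\Omega(\rho)$.

We may assume $\mathbb E\operatorname{cost}(I)\le\rho\gamma M$, so that $\mathbb E|W|\le2\rho\gamma M$. Apply Lemma 11 with $\theta^{d-2}=1/(4c\rho)$. For small enough $\eta$,
$$\frac1K\sum_r\mathbb E\Phi_r\le\frac14+\frac{2c\rho\gamma}{K\theta}=\frac14+2c\,(4c)^{1/(d-2)}\,\eta^{(d-1)/(d-2)}\le\frac12.$$

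Condition on the line, and let $t\in T_r$. The label of $t$ is independent of $I\setminus\{t\}$. Furthermore, if $U_r(t)$ misses $W(I)$, then $t\notin I$, so $U_r(t)$ also misses $W(I\setminus\{t\})$. Therefore
$$\Pr[t\text{ has label }r\text{ and is isolated}]\ge p_r\Pr[U_r(t)\cap W(I)=\emptyset].$$
By Lemma 10 and $|T_r|\ge Mr^{d-1}$,
$$\mathbb E\operatorname{cost}(I)\ge\sum_r\rho r\,p_r\,Mr^{d-1}(1-\mathbb E\Phi_r)=\frac{\rho\gamma M}{K}\sum_r(1-\mathbb E\Phi_r)\ge\frac{\rho\gamma M}2.\qquad∎$$

Grids of fixed dimension have constant doubling dimension and $\log D=\Theta(\log n)$. Theorems 9 and 12 therefore give the following.

**Corollary 13.** *For one object, $\gamma=\Omega(\log D)$ suffices for a constant competitive ratio in networks of constant doubling dimension, and it is necessary on three-dimensional grids. For no fixed $\varepsilon>0$ is ratio $O\big((1+\gamma^{-1}\log D)^{1-\varepsilon}\big)$ attainable in every constant doubling dimension.*

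The bounds also settle the data-flow model, where transactions stay in place, when the object costs a constant times as much as a message.

**Corollary 14.** *Fix $d\ge3$ and $\gamma>1$. If neither the protocol nor the optimal schedule may move transactions, the best competitive ratio for one object on the grid is $\Theta\big((\log n)^{(d-2)/(d-1)}\big)$, with constants depending on $d$ and $\gamma$.*

*Proof.* For the upper bound, run Gather on all nodes that hold transactions, and send the object along the route of Algorithm 2. The data-flow optimum is at least $\gamma\ell$.

For the lower bound, a data-flow protocol is also a dual-flow protocol. The data-flow optimum is at most $2\gamma C^*$, because the object can make a round trip from an optimal walk to each transaction. Apply Theorem 12. ∎

## 6 Conclusions

For one object on grids of fixed dimension $d\ge3$, the cost of lacking global knowledge is now determined up to a constant factor, for every ratio of object cost to message cost. It is always less than logarithmic, and it becomes constant exactly when that ratio reaches order $\log n$.

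Our lower bound says nothing about two-dimensional grids, where the formula suggests a constant ratio. The exact ratio for general doubling networks with $\gamma=o(\log D)$ also remains open, as does the case of several objects. Finally, it would be useful to know whether the grid bound can be reached with short messages in time close to the diameter.
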